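\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ub}{\bar{u}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\IROP}{(\mathcal{P}_{\mathrm{IROP}})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Exact conditions for the existence of solutions of inverse robust optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

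\begin{document}
\maketitle

\begin{abstract}
Inverse robust optimization fixes an acceptable loss in the objective and asks for a decision that withstands a set of scenarios of greatest merit. Berthold, Heller and Seidel proved that such a decision exists if the decision set and the uncertainty set are compact, the data are continuous, and the merit function is monotone and upper semicontinuous on a suitable complete family of sets.

We replace these hypotheses by one condition on the data and one on the merit function, and we prove that neither can be weakened. Without any compactness, we also show that a maximizer exists for every finite measure if and only if a set of scenarios can be covered whenever its finite subsets can. For uncertain linear programs we determine exactly which coefficient matrices guarantee existence for all right-hand sides. For jointly convex polynomial data and bounded uncertainty, the compactness of the decision set can be omitted, and integer variables are allowed if the data are rational. Examples mark the limits of these results.
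\end{abstract}

\section{Introduction}
Decisions often have to be taken before the data on which they depend are known. Robust optimization \cite{BEN} protects a decision against a prescribed set of scenarios, and the resulting loss in the objective is known as the price of robustness \cite{BS}. In \emph{inverse robustness} the price is prescribed and the set of scenarios is optimized. Berthold, Heller and Seidel \cite{BHS} gave a general formulation, in which this set is taken from a \emph{cover space} and evaluated by a \emph{merit function}. It includes the resilience radius \cite{Weiss}, the radius of robust feasibility \cite{GJLL,LST} and the maximization of probabilities.

Their main result \cite[Theorem~2.3]{BHS} guarantees a maximizer for compact decision and uncertainty sets and jointly continuous data. The cover space and the merit function have to be compatible with the Hausdorff metric. A second result \cite[Theorem~2.4]{BHS} admits unbounded uncertainty sets if the merit function is a finite measure. Recent work on radiotherapy planning relies on this existence theory \cite{SCSK}, and we know of no more general one for the problem. Both theorems need a compact decision set. They therefore leave out linear programs over unbounded polyhedra, as well as the two radii in their usual form.

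In this article we determine when existence can be guaranteed. Our main result, Theorem~\ref{thm:main}, consists of a condition on the data and a condition on the cover space and merit function. Together they yield a maximizer. If the second fails, there is a Lipschitz problem with decision set $[0,1]$ that has no solution. If the first fails, there is a well-behaved merit function without a solution. For measures the exact condition on the data is weaker and has no topological content: a set must be coverable whenever its finite subsets are (Theorem~\ref{thm:measure}). For linear programs we translate both conditions on the data into equivalent conditions on the coefficient matrix (Theorem~\ref{thm:linear}). We also verify them for convex polynomial problems with unbounded decision sets (Theorem~\ref{thm:poly}).

Several ideas behind these results come from elsewhere. Our conditions on the merit function adapt the continuity from above of capacities \cite{Choquet} and semicontinuity along sequences with monotone values \cite{CCY}; see \cite{TZ} for exact forms of the Weierstrass theorem. Theorem~\ref{thm:measure} is modelled on the theorem of James \cite{James}, which characterizes weak compactness by the attainment of all linear functionals. Its diagonal argument is of the kind used to pass from countable to sequential compactness, cf.\ \cite{BN}. Infinite systems whose finite subsystems are consistent are studied in \cite{JK} and \cite[\S21]{Rock}, where recession conditions sufficient for consistency can be found. Theorem~\ref{thm:poly} uses the induction on constraints known from extensions of the Frank--Wolfe theorem \cite{BM,BK,LZ}.

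Section~\ref{sec:model} contains the general existence theorems. We examine their conditions for several cover spaces in Section~\ref{sec:cover} and for linear and polynomial problems in Section~\ref{sec:unbounded}. Section~\ref{sec:comparison} draws consequences for related concepts, and Section~\ref{sec:examples} gives examples of non-existence.

\section{The inverse robust optimization problem}\label{sec:model}
Let the decision set $X$ and the uncertainty set $\U$ be separable metric spaces, for instance arbitrary subsets of $\R^n$ and $\R^m$. Closedness is always understood relative to these spaces. Let $f,g:X\times\U\to\R$ be functions and let $\ub\in\U$ be the nominal scenario. We suppose that the nominal minimum
\[
f^*\coloneqq\min\{f(x,\ub): x\in X,\ g(x,\ub)\le0\}
\]
exists. Together with a budget $\epsilon\ge0$, these data form an \emph{instance}. A \emph{pair} $(\W,V)$ consists of a cover space $\W\subseteq2^\U$ with $\{\ub\}\in\W$ and a merit function $V:\W\to\R$. An instance and a pair define the problem of \cite{BHS}:
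\begin{align*}
\IROP\qquad\max_{x\in X,\,W\in\W}\quad&V(W)\\
\text{s.t.}\quad&f(x,u)\le f^*+\epsilon&&\forall u\in W,\\
&g(x,u)\le0&&\forall u\in W,\\
&\ub\in W.
\end{align*}
We write
\begin{align*}
S(x)&\coloneqq\{u\in\U: f(x,u)\le f^*+\epsilon,\ g(x,u)\le0\},\\
X(u)&\coloneqq\{x\in X:u\in S(x)\},
\end{align*}
and $X_0\coloneqq X(\ub)$. The set $X_0$ is not empty.

\begin{definition}
A set $W\subseteq\U$ is \emph{coverable} if $W\subseteq S(x)$ for some $x\in X_0$. It is \emph{finitely coverable} if all its finite subsets are coverable. It is \emph{almost coverable} if for every finite $F\subseteq W$ and every $\delta>0$ there is an $x\in X_0$ with $\dist(u,S(x))<\delta$ for all $u\in F$.
\end{definition}

\begin{assumption}
We consider two conditions on an instance.
\begin{description}
\item[(FC)] Every finitely coverable set is coverable.
\item[(AC)] Every almost coverable set is coverable.
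\end{description}
\end{assumption}

Clearly (AC) implies (FC). Neither condition refers to the topology of $X$.

Let $\Cl$ be the family of closed subsets of $\U$ that contain $\ub$. We write $C_k\to C$ for Painlev\'e--Kuratowski convergence. This means that $\dist(u,C_k)\to0$ for $u\in C$ and $\liminf_k\dist(u,C_k)>0$ for $u\notin C$. Every sequence of subsets of a separable metric space has a subsequence that converges in this sense to a closed set \cite[\S29]{Kur}. For a pair $(\W,V)$ and $C\in\Cl$ put
\[
\Phi(C)\coloneqq\sup\{V(W):W\in\W,\ \ub\in W\subseteq C\}.
\]
The function $\Phi$ is monotone with respect to inclusion, whether or not $V$ is.

\begin{assumption}
We consider two conditions on a pair. Each requires that the supremum defining $\Phi(C)$ is attained for all $C\in\Cl$, and in addition:
\begin{description}
\item[(M)] If $C_k\to C$ in $\Cl$ and $\Phi(C_1)<\Phi(C_2)<\cdots$, then $\Phi(C)\ge\sup_k\Phi(C_k)$.
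\item[(M$^+$)] If $C_1\supseteq C_2\supseteq\cdots$ in $\Cl$, then $\Phi(\bigcap_kC_k)=\inf_k\Phi(C_k)$.
\end{description}
\end{assumption}

If $C_k\to C$, the closures of the sets $\bigcup_{j\ge k}C_j$ decrease to $C$. Hence (M$^+$) gives
\begin{equation}\label{eq:usc}
\Phi(C)\ge\limsup_{k\to\infty}\Phi(C_k)\qquad\text{whenever }C_k\to C\text{ in }\Cl,
\end{equation}
and in particular it implies (M).

For compact $\U\subseteq\R^m$ we call a pair \emph{standard} if it satisfies Assumptions~2.1 and~2.2 of \cite{BHS}. That is, $\W$ contains the closures of its members, its nonempty compact members form a complete space in the Hausdorff metric, and $V$ is monotone on $\W$ and upper semicontinuous on that space. We show in Section~\ref{sec:cover} that standard pairs satisfy (M$^+$).

\begin{theorem}\label{thm:main}
Fix $\U$ and $\ub$.
\begin{enumerate}
\item[(a)] If the instance satisfies (AC) and the pair satisfies (M), then $\IROP$ has a maximizer.
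\item[(b)] If a pair violates (M), then there is an instance with $X=[0,1]$, $f=0$ and Lipschitz continuous $g$ for which $\IROP$ has no maximizer.
\item[(c)] If an instance violates (AC), then there is a pair satisfying (M$^+$) for which $\IROP$ has no maximizer. For compact $\U\subseteq\R^m$ this pair can be chosen standard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The closure of a coverable set is almost coverable, hence coverable. The supremum $v\in(-\infty,\infty]$ of $\IROP$ therefore equals
\[
\sup\{\Phi(C):C\in\Cl\text{ is coverable}\}.
\]
Since every $\Phi(C)$ is attained, it suffices to show that this last supremum is attained. Suppose it is not. Then there are coverable sets $C_k\in\Cl$ such that $\Phi(C_k)$ increases strictly to $v$. After passing to a subsequence, $C_k\to C\in\Cl$. As $\dist(u,C_k)\to0$ for all $u\in C$, the set $C$ is almost coverable, and so it is coverable. By (M) we have $\Phi(C)\ge v$, a contradiction.

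(b) If the supremum defining some $\Phi(C)$ is not attained, let $G=[0,1]\times C$. Otherwise there are $C_k\to C$ such that $\Phi(C_k)$ increases strictly and $\Phi(C)<\sup_k\Phi(C_k)$. In this case let
\[
G=\big([0,1]\times\{\ub\}\big)\cup\big(\{0\}\times C\big)\cup\bigcup_{k\ge1}\big(\{1/k\}\times C_k\big).
\]
In both cases $G$ is closed in $[0,1]\times\U$. Put $f=0$ and $g(x,u)=\dist((x,u),G)$, using the sum metric. Then $X_0=[0,1]$, and $S(x)$ is the section of $G$ at $x$. In the first case $S(x)=C$ for all $x$, so there is no maximizer. In the second case the sections are $\{\ub\}$, $C$ and the sets $C_k$. The supremum of the problem is $\sup_k\Phi(C_k)$, and $\Phi$ is strictly smaller on every section.

(c) Let $E$ be almost coverable but not coverable, and let $(w_j)$ be a dense sequence in $E$. For each $k\ge1$ choose a finite coverable set $F_k\ni\ub$ with $\dist(w_j,F_k)<1/k$ for $j\le k$. A closed set that contains $F_k$ for infinitely many $k$ contains $E$. We may thus define, on $\W=\Cl$,
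\[
V(C)=\begin{cases}1&\text{if }E\subseteq C,\\
\max\big(\{0\}\cup\{1-1/k:F_k\subseteq C\}\big)&\text{otherwise.}\end{cases}
\]
Every coverable $C\in\Cl$ has $V(C)<1$, whereas $V(F_k)\ge1-1/k$. So there is no maximizer.

The function $V$ is monotone. Hence $\Phi=V$, and the suprema defining $\Phi$ are attained. Let $C_j$ decrease to $C$ in $\Cl$. If $E\subseteq C$, all these sets have merit $1$. Otherwise $E\not\subseteq C_j$ for large $j$. The index sets $\{k:F_k\subseteq C_j\}$ are then finite and decrease to $\{k:F_k\subseteq C\}$, so $V(C_j)=V(C)$ eventually. This proves (M$^+$).

If $\U\subseteq\R^m$ is compact, then $\Cl$ is complete in the Hausdorff metric. Hausdorff convergence implies Painlev\'e--Kuratowski convergence, so $V$ is upper semicontinuous by \eqref{eq:usc}. Thus the pair is standard.
\end{proof}

The merit function built in part (c) need not be a measure, and for measures less than (AC) is required. We call $V$ \emph{continuous from above} if $V(\bigcap_kW_k)=\inf_kV(W_k)$ for decreasing sequences in $\W$. The hypothesis of the next theorem holds if $f$ and $g$ are both lower semicontinuous in $x$, with arbitrary dependence on $u$, or the other way round. In particular, it follows from the continuity in $x$ that is assumed throughout \cite{BHS}.

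\begin{theorem}\label{thm:measure}
Suppose that all sets $X(u)$ are closed, or that all sets $S(x)$ are closed. Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] The instance satisfies (FC).
\item[(b)] Every sequence in $X_0$ has a subsequence $(x_k)$ such that $\bigcap_k\bigcup_{j\ge k}S(x_j)$ is coverable.
\item[(c)] $\IROP$ has a maximizer for every pair in which $\W$ is a $\sigma$-algebra and $V$ is monotone and continuous from above.
\item[(d)] $\IROP$ has a maximizer for every finite measure on the Borel sets of $\U$.
\item[(e)] $\IROP$ has a maximizer for every Borel probability measure that is concentrated on a countable set.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct sets $G_1,G_2,\ldots\subseteq\U$ such that
\begin{equation}\label{eq:sep}
u\notin S(x)\quad\Longrightarrow\quad u\in G_j\text{ and }G_j\cap S(x)=\emptyset\text{ for some }j.
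\end{equation}
If all $S(x)$ are closed, a countable base of $\U$ will do. If all $X(u)$ are closed, take a countable base $(O_j)$ of $X$ and put $G_j=\{u:X(u)\cap O_j=\emptyset\}$. For $u\notin S(x)$ there is a $j$ with $x\in O_j\subseteq X\setminus X(u)$, and this $j$ satisfies \eqref{eq:sep}.

(a)$\Rightarrow$(b). Let $(x_k)$ be a sequence in $X_0$. For an infinite set $N\subseteq\N$, let $L(N)$ be the set of scenarios that lie in $S(x_k)$ for infinitely many $k\in N$. We define infinite sets $\N=N_0\supseteq N_1\supseteq\cdots$ recursively. If $G_j$ meets $L(N_{j-1})$, choose $u_j$ in the intersection and put
\[
N_j=\{k\in N_{j-1}:u_j\in S(x_k)\}.
\]
Otherwise put $u_j=\ub$ and $N_j=N_{j-1}$. For $k\in N_j$ the set $S(x_k)$ contains $u_1,\dots,u_j$. By (FC) there is thus an $x^*\in X_0$ with $u_j\in S(x^*)$ for all $j$.

Choose $k_1<k_2<\cdots$ with $k_j\in N_j$ and let $N=\{k_1,k_2,\dots\}$. Then $L(N)\subseteq L(N_j)$ for all $j$. Suppose that $u\in L(N)\setminus S(x^*)$. By \eqref{eq:sep} some $G_j$ contains $u$ and misses $S(x^*)$. This $G_j$ meets $L(N_{j-1})$, so $u_j\in G_j\cap S(x^*)$, a contradiction. Hence $L(N)\subseteq S(x^*)$.

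(b)$\Rightarrow$(c). Take feasible points $(x_k,W_k)$ whose merits tend to the supremum $v$, and pass to a subsequence as in (b). The set $W^*=\bigcap_k\bigcup_{j\ge k}W_j$ belongs to $\W$, contains $\ub$ and is coverable. Moreover, $V(W^*)=\inf_kV(\bigcup_{j\ge k}W_j)\ge v$.

The implications (c)$\Rightarrow$(d)$\Rightarrow$(e) are immediate.

(e)$\Rightarrow$(a). Let $W$ be finitely coverable. Let $D$ consist of $\ub$ and one point from each nonempty set $W\cap G_j$. Take a probability measure concentrated on $D$ that gives positive mass to each point of $D$. All finite subsets of $D$ are coverable, so the supremum of the problem is $1$. A maximizer $(x^*,W^*)$ therefore satisfies $D\subseteq W^*\subseteq S(x^*)$. Now every $G_j$ that meets $W$ also meets $S(x^*)$, and \eqref{eq:sep} gives $W\subseteq S(x^*)$.
\end{proof}

Compactness is one way to obtain our conditions on the instance.

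\begin{lemma}\label{lem:compact}
Let $K\subseteq X_0$ be compact, and suppose that every coverable set lies in $S(x)$ for some $x\in K$. If all $X(u)$ are closed, then (FC) holds. If $f$ and $g$ are lower semicontinuous on $K\times\U$, then (AC) holds.
\end{lemma}
\begin{proof}
If $W$ is finitely coverable, the compact sets $K\cap X(u)$, $u\in W$, have the finite intersection property and hence a common point. This is the first claim.

For the second, let $W\neq\emptyset$ be almost coverable and let $(w_j)$ be dense in $W$. Choose $x_k\in K$ with $\dist(w_j,S(x_k))<1/k$ for $j\le k$, and let $x\in K$ be a cluster point of $(x_k)$. By lower semicontinuity, $S(x)$ contains every $w_j$ and is closed. So it contains $W$.
\end{proof}

For compact $X$ and continuous $f,g$ the lemma applies with $K=X_0$. By Theorem~\ref{thm:main}, the pairs for which all such instances have a maximizer are thus exactly those with (M). The stronger condition (M$^+$) describes stability with respect to the budget.

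\begin{lemma}\label{lem:budget}
A pair satisfies (M$^+$) if and only if, for all instances with compact $X$ and continuous $f,g$, a maximizer exists for every budget and the optimal value $v(\epsilon)$ is right-continuous on $[0,\infty)$.
\end{lemma}
\begin{proof}
Assume (M$^+$). Maximizers exist by Theorem~\ref{thm:main}. Let $\epsilon_k\downarrow\epsilon$, let $x_k$ be optimal for the budget $\epsilon_k$, and let $C_k$ be the set $S(x_k)$ for that budget. Along a subsequence, $x_k\to x$ and $C_k\to C$. By continuity, $x$ covers $C$ with budget $\epsilon$. Now \eqref{eq:usc} and the monotonicity of $v$ give $v(\epsilon)\ge\Phi(C)\ge\lim_kv(\epsilon_k)\ge v(\epsilon)$.

Conversely, the suprema defining $\Phi$ are attained by Theorem~\ref{thm:main}(b). Let $C_k$ decrease to $C$ in $\Cl$. Take $X=\{0\}$, $g=0$ and
\[
f(0,u)=\sum_{j\ge1}2^{-j}\min\{1,\dist(u,C_j)\}.
\]
Then $f^*=0$, the zero set of $f(0,\cdot)$ is $C$, and $f(0,\cdot)\le2^{-k}$ on $C_k$. Thus $\Phi(C)=v(0)=\lim_kv(2^{-k})\ge\inf_k\Phi(C_k)\ge\Phi(C)$.
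\end{proof}

\section{Choice of cover space}\label{sec:cover}
We now go through several classes of pairs. The first two show that both existence theorems of \cite{BHS} are special cases of ours.

\textbf{Standard pairs.} These satisfy (M$^+$). To see this, let $C_k$ decrease to $C$ in $\Cl$ and put $\alpha=\inf_k\Phi(C_k)$. Choose $W_k\in\W$ with $\ub\in W_k\subseteq C_k$ and $\liminf_kV(W_k)\ge\alpha$. Passing to closures preserves these properties. The nonempty compact subsets of $\U$ form a compact space in the Hausdorff metric, so a subsequence converges to a compact set $W$. By completeness, $W\in\W$. We have $\ub\in W\subseteq C$, and upper semicontinuity gives
\[
\Phi(C)\ge V(W)\ge\alpha\ge\Phi(C).
\]
Constant sequences show that every $\Phi(C)$ is attained.

Under (AC), the closure of an optimal set of a standard pair is again optimal. So Theorem~\ref{thm:main} and Lemma~\ref{lem:compact} contain \cite[Theorem~2.3]{BHS}, including the compactness of the optimal set. For compact $\U\subseteq\R^m$, the conclusion of that theorem holds for all standard pairs if and only if the instance satisfies (AC).

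\textbf{$\sigma$-algebras.} Theorem~\ref{thm:measure} and Lemma~\ref{lem:compact} contain \cite[Theorem~2.4]{BHS}, and the only requirement left on the $\sigma$-algebra is $\{\ub\}\in\W$. Theorem~\ref{thm:measure}(c) also applies to the distributionally robust merit $V(W)=\inf_{P\in\mathcal Q}P(W)$, where $\mathcal Q$ is any nonempty family of probability measures. Indeed, $V$ is monotone, and it is continuous from above because two infima can be interchanged.

\textbf{Convex sets and volume.} Let $\U\subseteq\R^m$ be compact, let $\W$ be a Hausdorff closed family of nonempty compact convex sets, such as possibly degenerate boxes or ellipsoids, and let $V$ be the volume. If all $S(x)$ are closed, then (FC) already suffices for existence.

To prove this, we may assume that the supremum $v$ is positive. A subsequence of a maximizing sequence $(W_k)$ converges to some $W\in\W$ with $\ub\in W$ and $V(W)=v$. If $W$ contains the ball of radius $\eta$ around $u$ and $u\notin W_k$, then separation shows that the Hausdorff distance between $W$ and $W_k$ is at least $\eta$. So each interior point of $W$ lies in almost all $W_k$. By (FC) the interior of $W$ is coverable, and so is its closure $W$.

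\textbf{Merit functions with finitely many values.} Here (M) holds for every cover space, although (M$^+$) may fail. For example, take $\U=[0,1]$, $\ub=0$ and the intervals $[0,d]$, with merit $1$ for $d>1/2$ and merit $0$ otherwise. Thus upper semicontinuity of the merit function is not necessary for existence.

\section{Unbounded decision sets}\label{sec:unbounded}
In this section $X\subseteq\R^n$ and $\U\subseteq\R^m$. Neither $X$ nor $X_0$ is assumed to be bounded.

\subsection{Linear problems}
Let $\U$ be compact and let $A:\U\to\R^{(p+1)\times n}$ be continuous, with rows $a_0^\top,\dots,a_p^\top$. We consider $X=\R^n$ and
\[
f(x,u)=a_0(u)^\top x-b_0(u),\qquad g(x,u)=\max_{1\le i\le p}\big(a_i(u)^\top x-b_i(u)\big).
\]
Constraints without uncertainty are included as constant rows. We assume that
\begin{equation}\label{eq:dual}
a_i(\ub)^\top d\le0\ \text{ for }i=1,\dots,p\quad\Longrightarrow\quad a_0(\ub)^\top d\ge0,
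\end{equation}
which says that the nominal problem has a solution whenever it is feasible. An \emph{instance over $A$} is given by a budget and a continuous $b:\U\to\R^{p+1}$ for which the nominal problem is feasible.

For $\uu=(u^1,\dots,u^r)\in\U^r$, let $A[\uu]$ be the matrix obtained by stacking $A(\ub),A(u^1),\dots,A(u^r)$. We use the same notation for vector-valued functions and put
\[
\Lambda(\uu)=\{\lambda\ge0:A[\uu]^\top\lambda=0\}.
\]

\begin{assumption}
We consider two conditions on $A$. The sign is taken componentwise, with $\sign0=0$.
\begin{description}
\item[(L1)] For every $d\in\R^n$ with $A(\ub)d\le0$ there is an $e\in\R^n$ such that
\[
A(u)e\le\sign(A(u)d)\quad\text{for all }u\in\U\text{ with }A(u)d\le0.
\]
\item[(L2)] If $1\le r\le n+1$, the points $\ub,u^1,\dots,u^r$ are distinct and $\uu_k\to\uu$ in $\U^r$, then $\dist(\lambda,\Lambda(\uu_k))\to0$ for every $\lambda\in\Lambda(\uu)$.
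\end{description}
\end{assumption}

Condition (L1) says that constraints which improve along a common recession direction can be improved at a uniform rate. Condition (L2) says that nonnegative dependencies between the rows do not appear suddenly in a limit.

\begin{theorem}\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[(a)] Every instance over $A$ has a maximizer for every finite Borel measure if and only if (L1) holds.
\item[(b)] Every instance over $A$ has a maximizer for every standard pair if and only if (L1) and (L2) hold. In that case maximizers exist for all pairs with (M).
\end{enumerate}
\end{theorem}
\begin{proof}
Each instance over $A$ has $S(x)=\{u:A(u)x\le c(u)\}$, where $c$ is continuous and the system $A(\ub)x\le c(\ub)$ is consistent. Conversely, every such $c$ arises from an instance. Indeed, for $b=c$ the value $f^*$ exists by \eqref{eq:dual} and is at most $0$, so we may take $\epsilon=-f^*$. By Theorems~\ref{thm:main} and~\ref{thm:measure}, and because (AC) implies (FC), the following four steps suffice.

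For a set $W\ni\ub$ we write $T=\{0,\dots,p\}\times W$, and $a_t=a_i(u)$, $c_t=c_i(u)$ for $t=(i,u)$. Both families are bounded. Let $R=\{y:a_t^\top y\le0\ \forall t\in T\}$. If $t\in T$ and $a_t$ vanishes at a relative interior point of the cone $R$, then it vanishes on all of $R$.

\emph{Step 1: (L1) implies (FC).} Let $W$ be finitely coverable. We may assume $\ub\in W$. Take $d$ in the relative interior of $R$ and let $T_0=\{t\in T:a_t^\top d=0\}$. The vector $e$ from (L1) lies in $R$, so
\[
a_t^\top e=0\quad(t\in T_0),\qquad a_t^\top e\le-1\quad(t\in T\setminus T_0).
\]
If $a_t^\top y\le0$ for all $t\in T_0$, then $y+se\in R$ for large $s$, and therefore $a_t^\top y=0$ for all $t\in T_0$. Let $H$ be the span of the $a_t$ with $t\in T_0$. It follows that every unit vector $y\in H$ has $a_t^\top y>0$ for some $t\in T_0$. By compactness of the sphere, these indices can be taken from a finite set $T_1\subseteq T_0$. Hence the polyhedron $\{y\in H:a_t^\top y\le c_t\ \forall t\in T_1\}$ is compact.

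Every finite subsystem of $a_t^\top y\le c_t$, $t\in T_0$, has a solution, and by orthogonal projection it has one in $H$. The finite intersection property in the above polyhedron yields a solution $y$ of the whole system indexed by $T_0$. For large $s$, the point $y+se$ satisfies all inequalities indexed by $T$. So $W$ is coverable.

\emph{Step 2: if all instances satisfy (FC), then (L1) holds.} Let $A(\ub)d\le0$ and put $W=\{u:A(u)d\le0\}$. Then $d\in R$. Take $\hat d$ in the relative interior of $R$ and define
\[
c_i(u)=-\sqrt{|a_i(u)^\top\hat d|}\qquad(u\in\U,\ 0\le i\le p).
\]
Each inequality $a_t^\top x\le c_t$ with $t\in T$ holds for all large multiples $x$ of $\hat d$. So $c$ defines an instance in which $W$ is finitely coverable. By (FC) there is a $y$ with $a_t^\top y\le c_t\le0$ for all $t\in T$. Since $y\in R$ and $\hat d$ is relatively interior, $s\hat d-y\in R$ for some $s>0$. Thus
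\[
s\,a_t^\top\hat d\le a_t^\top y\le-\sqrt{|a_t^\top\hat d|}\qquad(t\in T).
\]
For each $t\in T$ we therefore have $a_t^\top\hat d=0$ or $a_t^\top\hat d\le-s^{-2}$. The first alternative forces $a_t^\top d=0$. Hence $e=s^2\hat d$ is as required in (L1).

\emph{Step 3: (L1) and (L2) imply (AC).} We use Farkas' lemma in the following form: $A[\uu]x\le\gamma$ is consistent if and only if $\lambda^\top\gamma\ge0$ for all $\lambda\in\Lambda(\uu)$.

Let $W$ be almost coverable and let $u^1,\dots,u^r\in W\setminus\{\ub\}$ be distinct, with $r\le n+1$. There are $\uu_k\to\uu$ such that $A[\uu_k]x\le c[\uu_k]$ is consistent. Given $\lambda\in\Lambda(\uu)$, choose $\lambda_k\in\Lambda(\uu_k)$ with $\lambda_k\to\lambda$. Then $\lambda^\top c[\uu]=\lim_k\lambda_k^\top c[\uu_k]\ge0$. Hence $\{u^1,\dots,u^r\}$ is coverable. Helly's theorem for the convex sets $X_0\cap X(u)\subseteq\R^n$ shows that $W$ is finitely coverable, and Step~1 applies.

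\emph{Step 4: if (L2) fails, some instance violates (AC).} Passing to subsequences, we find $\uu_k\to\uu$ as in (L2) such that the cones $\Lambda(\uu_k)$ converge to a closed convex cone $\Lambda_\infty$ which misses some $\lambda\in\Lambda(\uu)$. Separation gives a vector $\gamma$ with $\lambda^\top\gamma<0\le\mu^\top\gamma$ for all $\mu\in\Lambda_\infty$. The elements of $\Lambda_\infty$ are nonnegative. After adding a small positive constant to all entries of $\gamma$, we thus have
\[
\lambda^\top\gamma<0<\mu^\top\gamma\qquad(\mu\in\Lambda_\infty\setminus\{0\}).
\]
For large $k$, every $\mu\in\Lambda(\uu_k)$ satisfies $\mu^\top\gamma\ge0$, since unit vectors violating this would accumulate in $\Lambda_\infty$. So $A[\uu_k]x\le\gamma$ is consistent for large $k$, while $A[\uu]x\le\gamma$ is not.

The points $\ub,u^1,\dots,u^r$ are distinct. Hence there is a continuous $c$ that equals the corresponding block of $\gamma$ near each of them. This $c$ defines an instance in which $\{u^1,\dots,u^r\}$ is almost coverable but not coverable.
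\end{proof}

Conditions (L1) and (L2) can be written as first-order statements over the reals. By the Tarski--Seidenberg theorem they are decidable if $\U$ and $A$ are semialgebraic with rational data. Two common situations have a simple answer.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item[(a)] If $A$ is constant, every instance over $A$ has a maximizer for every pair with (M).
\item[(b)] Suppose that $a_0(\ub)$ is an interior point of
\[
\{a_0(u):u\in\U,\ a_i(u)=a_i(\ub)\text{ for }i=1,\dots,p\}.
\]
Then each of the two existence properties in Theorem~\ref{thm:linear} holds if and only if $A(\ub)d\le0$ implies $d=0$, that is, if and only if $X_0$ is compact.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The map $\Lambda$ is constant, and a large multiple of $d$ serves as $e$.

(b) Compactness of $X_0$ suffices by Lemma~\ref{lem:compact}. Suppose that (L1) holds and that $A(\ub)d\le0$ with $d\ne0$. For small $\tau>0$ there is a scenario with cost vector $a_0(\ub)-\tau d$ and with nominal rows otherwise. The vector $e$ from (L1) thus satisfies $A(\ub)e\le0$ and $(a_0(\ub)-\tau d)^\top e\le-1$. Letting $\tau\to0$ contradicts \eqref{eq:dual}.
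\end{proof}

\subsection{Convex polynomial problems}
Let $\Gamma=\Z^r\times\R^{n-r}$ with $0\le r\le n$. Let $q_0,\dots,q_l$ be convex polynomials on $\R^n\times\R^m$, with rational coefficients if $r>0$, such that $q_{p+1},\dots,q_l$ do not depend on $u$. We consider
\[
f=q_0,\qquad g=\max_{1\le i\le p}q_i,\qquad X=\{x\in\Gamma:q_i(x)\le0\text{ for }i>p\}.
\]
The following reduction adapts the arguments of \cite{BM,BK,LZ} so that they treat all scenarios at once. It is proved in the appendix.

\begin{proposition}\label{prop:reduction}
If $\U$ is bounded, there is a compact set $K\subseteq X_0$ such that for every $x\in X_0$ some $y\in K$ satisfies $S(x)\subseteq S(y)$.
\end{proposition}

\begin{theorem}\label{thm:poly}
\leavevmode
\begin{enumerate}
\item[(a)] If $\U$ is bounded, the instance satisfies (AC). In particular, a maximizer exists for every pair with (M) and for every finite Borel measure.
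\item[(b)] Let $r=0$ and let $\U$ be closed and convex, possibly unbounded. Let $V$ be the volume on the Borel sets of finite volume. Then a maximizer exists if and only if the supremum of $\IROP$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Proposition~\ref{prop:reduction} and Lemma~\ref{lem:compact} give (AC). Now apply Theorems~\ref{thm:main} and~\ref{thm:measure}.

(b) Finiteness is clearly necessary, and if the supremum is $0$, then $\{\ub\}$ is optimal. Let it be finite and positive. Then one of the convex sets $S(x_0)$ with $x_0\in X_0$ has positive volume, so it contains a closed ball $B$ of positive radius.

Let $x\in X_0$ and $u\in S(x)$. By joint convexity, the decision $(x_0+x)/2\in X_0$ covers $\frac12(B+[\ub,u])$. This set has volume at least $\kappa\|u-\ub\|$, where $\kappa>0$ depends only on $B$. Hence all $S(x)$ with $x\in X_0$ lie in one closed ball. Intersecting $\U$ with that ball does not change the feasible points, and (a) applies.
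\end{proof}

\section{Comparison to other robustness approaches}\label{sec:comparison}
\subsection{Resilience radius and radius of robust feasibility}
Let $Z\ne\{0\}$ be a compact convex subset of $\R^m$ that contains $0$. As explained in \cite[Section~4]{BHS}, both radii have the form
\[
\rho^*=\sup\{\rho\ge0:\ub+\rho Z\text{ is coverable}\}.
\]
For the resilience radius $Z$ is a ball and $g=0$. For the radius of robust feasibility $f=0$. If $\rho^*$ is finite, we may restrict $\U$ to $\ub+(\rho^*+1)Z$. The sets $\ub+\rho Z\subseteq\U$ with merit $\rho$ then form a standard pair. By Theorem~\ref{thm:poly}, a finite radius is attained for all the continuous and mixed-integer convex polynomial problems considered above. For linear problems with uncertain coefficients, (L1) and (L2) guarantee attainment. If $Z$ has interior points, (L1) alone is enough, by Step~1 of the proof of Theorem~\ref{thm:linear} and the paragraph on convex sets in Section~\ref{sec:cover}.

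\subsection{Probability maximization}
It is well known that Fatou's lemma makes probability functions upper semicontinuous, see for example \cite[Proposition~11]{JX}. Existence results for probabilistic problems then typically add boundedness or coercivity, as in \cite{HSW}. Theorem~\ref{thm:measure} replaces these hypotheses by a condition that is necessary as well as sufficient for existence under all distributions.

A special case is the existence of a ball of given radius and maximal probability, which arises in the study of modes \cite{LS}. Schmidt \cite{Schmidt} proved existence in separable dual Banach spaces and gave counterexamples in other spaces. We obtain an exact criterion.

\begin{corollary}
Let $E$ be a nonempty separable metric space and let $\rho>0$. Every Borel probability measure on $E$ has a closed ball of radius $\rho$ with maximal probability if and only if every family of such balls with the finite intersection property has a common point.
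\end{corollary}
\begin{proof}
Let $X=E$, and let $\U$ be $E$ together with an isolated point $\ub$. Put $f=0$, $g(x,\ub)=0$ and $g(x,u)=\dist(x,u)-\rho$ for $u\in E$. Then $X_0=E$, and $X(u)$ is the closed ball of radius $\rho$ around $u\in E$. So (FC) is the stated intersection property. Mass at $\ub$ only adds a constant to the objective, and Theorem~\ref{thm:measure} applies.
\end{proof}

\section{Examples}\label{sec:examples}
In all examples we take $f=0$.

\subsection{Measures and geometric merit functions}
Let $X=\R$, $\U=[0,1]$, $\ub=1$ and $g(x,u)=(1-u)|ux-1|$. This is a linear instance with $a_0=0$ and $a_1(u)=-a_2(u)=u(1-u)$. Here $A(u)d\le0$ forces $A(u)d=0$, so (L1) holds with $e=0$. A maximizer therefore exists for every finite Borel measure.

On the other hand, the coverable sets are the subsets of the sets $\{u,1\}$ with $0<u\le1$. The nonempty compact sets with the diameter as merit form a standard pair, and its supremum $1$ is not attained. Thus (FC) is strictly weaker than (AC), and (L2) does not follow from (L1).

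\subsection{Data without semicontinuity}
Let $\U=[0,1]$ and $\ub=0$. There are continuum many sets $[0,1-1/k]\cup D$ with $k\ge1$ and $D\subseteq\U$ countable. List them as $S(x)$, $x\in[0,1]$, and let $g(x,\cdot)$ be the indicator function of $\U\setminus S(x)$. Every measure concentrated on a countable set has a maximizer, but the Lebesgue measure has none. So the closedness hypothesis in Theorem~\ref{thm:measure} cannot be dropped.

\subsection{Limits of the polynomial result}
Let $\U=[0,1]$ and $\ub=1$, and let $V$ be the Lebesgue measure. Consider the three instances
\begin{align*}
X&=\R,& g(x,u)&=1-ux,\\
X&=\R,& g(x,u)&=\exp(-x)-u,\\
X&=\Z^2,& g(x,u)&=|x_1-\sqrt2\,x_2-\tfrac12|-u.
\end{align*}
In each case the sets $S(x)$ with $x\in X_0$ are intervals $[\delta,1]$, where $\delta$ can be arbitrarily small but is never $0$. In the third case this holds because $\Z+\sqrt2\,\Z$ is dense in $\R$ and does not contain $1/2$. So there is no maximizer. Theorem~\ref{thm:poly}(a) thus fails for polynomials that are only convex in each variable separately, for convex functions that are not polynomials, and for irrational coefficients in the presence of integer variables.

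Finally, take $X=\U=\R$, $\ub=0$ and $g(x,u)=u-x$. For the normal distribution the supremum $1$ is not attained. Hence the boundedness of $\U$ in that statement is also needed.

\section{Conclusion}
We have characterized the cover spaces and merit functions for which every compact continuous instance has a solution. We have likewise characterized the instances that have a solution for all such merit functions, and, under a mild closedness hypothesis, those that have one for all finite measures. For linear programs the conditions reduce to explicit properties of the coefficient matrix. They show that compactness is never needed if only the right-hand side is uncertain, whereas $X_0$ must be compact if the cost vector is uncertain in all directions.

These characterizations concern whole classes of problems. A single instance that violates them may still have a maximizer for a particular merit function. We leave open whether there are explicit criteria like (L1) and (L2) for mixed-integer problems with uncertain coefficients.

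\appendix
\section{Reduction to a compact decision set}
\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For $I\subseteq\{0,\dots,l\}$ we consider the constraints with indices in $I$. Put $h_0=q_0-f^*-\epsilon$ and $h_i=q_i$ for $i\ge1$, and let
\[
P_I=\{x\in\R^n:h_i(x,\ub)\le0\ \forall i\in I\}.
\]
This set is closed and convex, and it contains $X_0\ne\emptyset$. We show by induction on $|I|$ that there is a compact set $K_I\subseteq\Gamma$ such that for every $x\in P_I\cap\Gamma$ some $y\in K_I$ satisfies
\begin{equation}\label{eq:dom}
h_i(y,u)\le\max\{h_i(x,u),0\}\qquad(i\in I,\ u\in\U).
\end{equation}
For the full index set, \eqref{eq:dom} gives $y\in X_0$ and $S(x)\subseteq S(y)$. As $X_0$ is closed in $\R^n$, the set $K=K_I\cap X_0$ is then as required. For $I=\emptyset$ take $K_I=\{0\}$.

Let $I\neq\emptyset$, let $R$ be the recession cone of $P_I$, and let $d\in R$ and $i\in I$. The convex function $h_i$ is bounded above on a ray with direction $(d,0)$. It is therefore nonincreasing on every line with this direction \cite[Theorem~8.6]{Rock}. A nonincreasing convex polynomial on $\R$ is affine. Its slope is the value of the recession function of $h_i$ at $(d,0)$, so it is the same on all these lines \cite[Theorem~8.5]{Rock}. Consequently,
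\[
R=\{d:\text{for each }i\in I\text{ the polynomial }d^\top\nabla_xh_i\text{ is a constant }\sigma_i(d)\le0\},
\]
the inclusion $\supseteq$ being obvious. Comparing coefficients shows that $R$ is a polyhedral cone, and that it is rational if $r>0$. Hence it is generated by finitely many vectors $d_1,\dots,d_s\in\Gamma$.

\emph{Case 1: some generator $d$ has $\sigma_i(d)<0$ for some $i\in I$.} The set $J=\{i\in I:\sigma_i(d)=0\}$ is smaller than $I$, so $K_J$ exists. Since $K_J\times\U$ is bounded, there is an $N\in\N$ with
\[
h_i(z,u)+N\sigma_i(d)\le0\qquad(i\in I\setminus J,\ z\in K_J,\ u\in\U).
\]
Put $K_I=K_J+Nd$. Given $x\in P_I\cap\Gamma\subseteq P_J\cap\Gamma$, choose $z\in K_J$ by the induction hypothesis and let $y=z+Nd$. Then $h_i(y,u)=h_i(z,u)$ for $i\in J$ and $h_i(y,u)\le0$ for $i\in I\setminus J$. So \eqref{eq:dom} holds.

\emph{Case 2: all slopes $\sigma_i(d_j)$ vanish.} Then every $h_i$ with $i\in I$ is invariant under translations of $x$ by the span of $R$, and $R$ equals this span. Thus $P_I=Q+R$ with $Q=P_I\cap R^\perp$. The closed convex set $Q$ has recession cone $\{0\}$, so it is compact. Write $x\in P_I\cap\Gamma$ as $x=z+\sum_j\tau_jd_j$ with $z\in Q$, and let $y=x-\sum_j\lfloor\tau_j\rfloor d_j$. Then $h_i(y,\cdot)=h_i(x,\cdot)$ for $i\in I$, and $y$ lies in the compact set
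\[
K_I=\Gamma\cap\Big(Q+\sum_{j=1}^s[0,1]\,d_j\Big).\qedhere
\]
\end{proof}

\end{document}
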